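# Limits of Targeted Augmentations in Linear Regression When Domains Are Sampled Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. (2023) define out-of-domain (OOD) generalization with $D$ training domains drawn without replacement. In a linear model with i.i.d. domain attributes, they prove that targeted augmentations have excess OOD risk $O(\log D/D)$. We determine how far this guarantee extends to sampling without replacement when domain masses are unobserved and may depend on the attributes.

We consider linear predictors, unlimited data per domain, attributes with bounded fourth moments, and masses with an exponential tail at scale $1/K$. There are $k$ robust features, where $2\le k\le m^{1/4}$ and $m=\min(D,K)$ is large. The worst-case excess risk of targeted augmentations is then of order $k/D+\min(1,D/K)^2$. Additional domains eventually hurt, and no learner that ignores the order of collection does better. For learners that may use this order, the minimax rate is
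$$\frac km\left(\frac{\log(eK)}{\log(eK/m)}\right)^2 .$$
In particular, the rate $O(\log D/D)$ is unattainable at $D=K$, and no number of domains reduces the worst-case excess risk below order $k\log^2K/K$.

## 1 Introduction

A multi-site dataset grows one site at a time. A pathology consortium may recruit large hospitals first and small clinics later, and it recruits each of them only once. Its model is then judged on patients, most of whom attend large hospitals. As recruitment continues, the list of training sites can therefore become less representative of the deployment population.

Gao et al. (2023) ask how data augmentation affects the number of sites, or domains, needed to generalize. Their *targeted augmentations* resample the spurious part of the domain-dependent features and leave the robust part intact. With $k$ robust features and $D$ domains, they bound the excess OOD risk by $O(k\log D/D)$, so domains play the role that examples play in ordinary regression. Their general framework draws domains without replacement from a countable population. Their theorem assumes i.i.d. attributes, as would be the case if a domain's attributes were unrelated to its mass.

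In this work, we allow masses and attributes to be related, and we ask what any learner can achieve. The answer depends on an effective number of domains $K$. For linear predictors, unobserved masses and $2\le k\le\min(D,K)^{1/4}$, we prove matching upper and lower bounds under the moment conditions of Section 4.1. For fixed $k$, the worst-case excess risks have the following orders.

| | $D\le K^{2/3}$ | $K^{2/3}\le D\le K^{0.99}$ | $D\ge K$ |
|---|---|---|---|
| Targeted augmentations | $1/D$ | $(D/K)^2$ | $1$ |
| Best learner that ignores collection order | $1/D$ | $(D/K)^2$ | $1$ |
| Best learner | $1/D$ | $1/D$ | $\log^2K/K$ |

The first two rows agree, so a better order-blind augmentation can improve only the constant. The last row shows that recording when each domain was added can lower the risk from a constant to nearly $1/K$. It also shows a limit that applies to every learner. For i.i.d. domains, the logarithm in $\log D/D$ can be removed. Without replacement and at $D=K$, it must be squared.

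These results do not contradict the theorem of Gao et al. They identify where its conclusion stops being attainable under the sampling scheme that motivates it.

## 2 Problem setting

**Domain generalization.** A population $P$ consists of countably many domains, at least $D$ in number, with masses $p_d>0$ summing to one. The OOD risk is the $p$-weighted average of the within-domain risks. Training domains $d_1,\dots,d_D$ are drawn successively:
$$\Pr(d_i=d\mid d_1,\dots,d_{i-1})=\frac{p_d}{1-\sum_{j<i}p_{d_j}},\qquad d\notin\{d_1,\dots,d_{i-1}\}.$$
As in the analysis of Gao et al., each training domain supplies unlimited data. This reveals its distribution but not its mass.

**Effective number of domains.** If one domain may hold a constant fraction of the mass, a single appearance cannot reveal that fraction. We therefore assume
$$\sum_d p_d\,e^{Kp_d}\le e. \tag{A}$$
The uniform distribution on $K$ domains satisfies (A) with equality. We call $P$ *capped* if $p_d\le1/K$ for all $d$, which implies (A). Either condition permits arbitrarily many small domains, so $D$ may exceed $K$.

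## 3 Data augmentation

**Augmentation types.** Gao et al. split an input into object, noise, robust and spurious features. Only the last two depend on the domain. Targeted augmentations replace the spurious features by independent noise. Domain-invariant augmentations replace the robust features too.

**Training.** A *learner* is any randomized map from the list of $D$ training distributions to a linear predictor. It is *symmetric* if permuting the list leaves its output distribution unchanged. This includes every augmentation, domain reweighting and invariance penalty that does not consult the collection order.

## 4 Analysis

### 4.1 Linear regression setting

**Data distribution.** In the model of Gao et al., least squares recovers the object and noise coefficients exactly. After targeted augmentation, it also puts zero weight on the spurious features. We therefore keep only the $k$ robust features, which amounts to telling every learner which features are robust. Domain $d$ has an attribute $\mu_d\in\mathbb R^k$ and generates
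$$x\sim\mathcal N(\mu_d,\sigma^2I),\qquad y=\beta^\top\mu_d+\mathcal N(0,\sigma_\varepsilon^2),\qquad\|\beta\|\le1,$$
with independent noises.

We scale the attributes so that those of Gao et al. have law $\Phi=\mathcal N(0,I)$, and we assume
$$\sum_dp_d\,(v^\top\mu_d)^4\le4\quad\text{for all unit vectors }v. \tag{B}$$
The Gaussian value is 3. Let $\mathcal P_K$ be the set of instances $(P,\beta)$ satisfying (A) and (B), and let $\mathcal P_K^{\rm cap}$ be its capped subset.

**Models.** Write $T=\sum_dp_d\mu_d\mu_d^\top$ and $\theta(A)=(A+\sigma^2I)^{-1}A\beta$. Under squared loss, the best linear predictor is $\theta^*=\theta(T)$, and the excess OOD risk is
$$\mathcal E(\theta)=(\theta-\theta^*)^\top(T+\sigma^2I)(\theta-\theta^*).$$
Least squares with targeted augmentations returns $\hat\theta^{\rm tgt}=\theta\big(\frac1D\sum_i\mu_{d_i}\mu_{d_i}^\top\big)$. With domain-invariant augmentations it returns $0$.

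**Conventions.** We set
$$m=\min(D,K),\qquad r=\frac{\log(eK)}{\log(eK/m)}=1+\frac{\log m}{\log(eK/m)}.$$
Positive constants $c,C$, and those in $\asymp$, depend only on $\sigma>0$. All theorems assume that $m$ exceeds a constant depending only on $\sigma$.

### 4.2 Theory

**Overview.** We first show that targeted augmentations are optimal among symmetric learners. We then prove a lower bound for all learners and construct a learner that attains it. Full proofs are in Appendix A.

**More domains can hurt every symmetric learner.** Suppose that half of the mass lies on $K$ informative domains, and the rest lies on infinitely many domains with $\mu_d=0$. As $D\to\infty$, the targeted model tends to $0$, the domain-invariant model. This particular example is easy to recognize and repair. Our first theorem shows that no symmetric repair works in general.

**Theorem 1 (Excess OOD risk of symmetric learners).** *If $2\le k\le m^{1/4}$, then*
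$$\inf_{\hat\theta\ \rm symmetric}\ \sup_{\mathcal P_K}\mathbb E\,\mathcal E(\hat\theta)\ \asymp\ \sup_{\mathcal P_K}\mathbb E\,\mathcal E(\hat\theta^{\rm tgt})\ \asymp\ \frac kD+\min\Big(1,\frac DK\Big)^2 .$$
*The same holds over $\mathcal P_K^{\rm cap}$.*

*Proof sketch.* Each draw shifts the distribution of the next one by about $1/K$, which gives the upper bound. For the lower bound, we build two populations in which early domains are tilted in opposite directions and later domains cancel the tilt. After shuffling, the two samples are nearly indistinguishable. ∎

For fixed $k$, the rate is smallest at $D\asymp K^{2/3}$. Once $D\ge K$, the worst-case advantage over domain-invariant augmentations is at most a constant factor. Discarding domains does not help, because a symmetric learner cannot tell which ones came first.

**Lower bound for all learners.** A learner that sees the order can try to correct for this drift. The next theorem gives the cost of doing so.

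**Theorem 2 (Excess OOD risk of arbitrary learners).** *Let $2\le k\le m^{1/4}$. Every learner, even one that knows $\beta$, $\sigma$ and $K$, satisfies*
$$\sup_{\mathcal P_K}\mathbb E\,\mathcal E(\hat\theta)\ge c\,\frac{kr^2}{m} \tag{1}$$
*and*
$$\sup_{\mathcal P^{\rm cap}_K}\mathbb E\,\mathcal E(\hat\theta)\ge\frac{c\,k}{\min(D,K\log m)}\left(1+\frac{\log m}{\log(e+\frac KD\log m)}\right)^2. \tag{2}$$

*Proof sketch.* Let each domain arrive at an exponential time with rate proportional to its mass. The attribute distribution at time $t$ is governed by a Laplace transform, and the deployment distribution is its value at $t=0$. Using $n$ different masses, we make this transform imitate a polynomial that equals $1$ at the origin but has mean square $O(1/n^2)$. This hides a perturbation $n$ times larger than i.i.d. sampling would allow. Nonnegativity of the intensity permits $n\asymp r$, and Assouad's method supplies the factor $k$. ∎

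The hard instances are close to the model of Gao et al.: domains carrying all but a vanishing fraction of the mass have i.i.d. standard Gaussian attributes. The obstruction also survives a cap on the masses. At $D=K$, bound (2) has order $k(\log D/\log\log D)^2/D$, which exceeds $k\log D/D$.

**Upper bound with order-based weights.** We match (1) by extrapolating the training sequence back to the first draw. Let $P_j$ be the Legendre polynomials, and define polynomials $q_n$ and $J_n$ by
$$q_n(x)=\sum_{j<n}(2j+1)P_j(1-2x),\qquad J_n(\sin^2\phi)=\frac{\sin((2n+1)\phi)}{(2n+1)\sin\phi}.$$
With $n=\lceil r\rceil$ and $N=\lfloor m/48\rfloor$, give the first $N$ domains the signed weights
$$w_i=\int_{(i-1)/N}^{i/N}J_n(x)\,q_{2n}(x)\,dx .$$
Fix a smooth, compactly supported $\psi$ with $\psi(z)=1/(z+\sigma^2)$ on $[0,2]$. Let $\bar y_d$ be the mean label in domain $d$, and set
$$\hat T=\sum_iw_i\mu_{d_i}\mu_{d_i}^\top,\qquad\hat\theta^{\rm ord}=\psi(\hat T)\sum_iw_i\mu_{d_i}\bar y_{d_i}.$$
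This is weighted least squares after targeted augmentation. The cutoff in $\psi$ keeps it stable when negative weights make $\hat T$ indefinite. The learner uses $K$ and $\sigma$, but not $\beta$ or the masses.

**Theorem 3 (Excess OOD risk with order-based weights).** *For every $k\ge1$,*
$$\sup_{\mathcal P_K}\mathbb E\,\mathcal E(\hat\theta^{\rm ord})\le C\,\frac{kr^2}{m}.$$

*Proof sketch.* For any square-integrable statistic of a domain, its conditional mean at the next draw stays near a deterministic function of the draw index. Under (A), this function is analytic in a disc of radius $K/6$. The weights cancel its first $n-1$ nonconstant Taylor terms, at a variance cost of $O(n^2/N)$. ∎

Theorems 2 and 3 together show that the minimax rate over $\mathcal P_K$ is $kr^2/m$ for $2\le k\le m^{1/4}$. Domains after the first $K/48$ can improve it only by a constant factor.

## 5 Related work

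**The number of training domains.** The closest work is Gao et al. (2023), whose framework and linear model we use. The model of domains drawn i.i.d. from a meta-distribution appears in Blanchard et al. (2011). Dwork et al. (2025) characterize, up to polylogarithmic factors, how many such domains are needed to perform well on most test domains. Dwork et al. (2026) study adversarially chosen domains. Our domains are random, and the error floor comes from the fact that none is drawn twice.

**Sampling without replacement.** The asymptotics of successive sampling and its representation by exponential clocks are classical (Rosén, 1972; Gordon, 1983). Yu (2012) shows that inclusion probabilities become more uniform as the sample grows, which is the source of our bias. Ben-Hamou et al. (2018) prove concentration for sample sums. When the sampled masses are observed, the estimator of Raj (1956) is unbiased with variance $O(1/D)$, so hidden masses are essential to our lower bounds. Bickel et al. (1992) use the sample order for inference when size is a specified function of a unit's value. We know of no earlier minimax rates for the mass-weighted target with unobserved, arbitrarily assigned masses.

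**Techniques.** Legendre kernels and Assouad's method are standard (Tsybakov, 2009). Hiding a functional with an extremal polynomial follows the spirit of Wu and Yang (2016). Controlling shuffled product measures through elementary symmetric polynomials is an idea we take from Han and Niles-Weed (2024). The Fourier argument for matrix functions is standard in operator theory (Aleksandrov and Peller, 2016).

## 6 Conclusion

In the linear setting studied here, knowing which features are robust does not secure a vanishing excess risk when domains are sampled without replacement. Targeted augmentations already have the best worst-case rate among order-blind methods. Using the collection order improves this rate substantially, down to a floor of order $k\log^2K/K$.

Our results concern rates, and we have not optimized constants. One gap remains for learners that use the order on the smaller class $\mathcal P_K^{\rm cap}$. There, bound (2) and Theorem 3 differ by a factor $(\log\log K)^2$ at $D=K$, and by a factor $\log K$ when $D\ge K\log K$.

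## References

- Aleksandrov, A. and Peller, V. Operator Lipschitz functions. *Russian Math. Surveys*, 2016.
- Ben-Hamou, A., Peres, Y., and Salez, J. Weighted sampling without replacement. *Braz. J. Probab. Stat.*, 2018. arXiv:1603.06556.
- Bickel, P., Nair, V., and Wang, P. Nonparametric inference under biased sampling from a finite population. *Ann. Statist.*, 1992.
- Blanchard, G., Lee, G., and Scott, C. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*, 2011.
- Dwork, C., Ghasemi, A., and Hu, L. Rural readiness: Domain generalization with adversarially chosen domains. arXiv:2610.40468, 2026.
- Dwork, C., Hu, L., and Shao, H. How many domains suffice for domain generalization? arXiv:2506.16704, 2025.
- Gao, I., Sagawa, S., Koh, P. W., Hashimoto, T., and Liang, P. Out-of-domain robustness via targeted augmentations. *ICML*, 2023.
- Gordon, L. Successive sampling in large finite populations. *Ann. Statist.*, 1983.
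- Han, Y. and Niles-Weed, J. Approximate independence of permutation mixtures. arXiv preprint, 2024.
- Kingman, J. F. C. *Poisson Processes*. Oxford, 1993.
- Raj, D. Some estimators in sampling with varying probabilities without replacement. *JASA*, 1956.
- Rosén, B. Asymptotic theory for successive sampling with varying probabilities without replacement. *Ann. Math. Statist.*, 1972.
- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- Yu, Y. On the inclusion probabilities in some unequal probability sampling plans without replacement. *Bernoulli*, 2012.

## Appendix A: Proofs

Below, $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly over the allowed $D$, $K$ and $k$.

### A.1 Preliminaries

**Masses.** Condition (A) gives
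$$\sum_dp_d^2\le\frac1K,\qquad\sum_dp_d^3\le\frac{2e}{K^2},\qquad\max_dp_d\le\ell:=\frac{\log(eK)}K. \tag{3}$$
These follow from Jensen's inequality, from $z^2\le2e^z$ for $z\ge0$, and from $p_de^{Kp_d}\le e$, respectively. By Cauchy–Schwarz, any set of at most $K/4$ domains has mass at most $1/2$. Hence, for $i\le K/4$,
$$\Pr(d_i=d\mid d_1,\dots,d_{i-1})\le2p_d. \tag{4}$$

**Attributes.** Condition (B) gives $\|T\|\le2$, so $\mathcal E(\theta)\asymp\|\theta-\theta^*\|^2$. The statistic $F_v(d)=(\mu_d\mu_d^\top-T)v$ has mean zero. By Cauchy–Schwarz,
$$\sum_dp_d(u^\top F_v(d))^2\le4\|u\|^2\|v\|^2,\qquad\sum_dp_d\|F_v(d)\|^2\le4k\|v\|^2. \tag{5}$$
For positive semidefinite $A,B$, the resolvent identity gives
$$\theta(A)-\theta(B)=\sigma^2(A+\sigma^2I)^{-1}(A-B)(B+\sigma^2I)^{-1}\beta,$$
and therefore
$$\|\theta(A)-\theta(B)\|\le\|(A-B)(B+\sigma^2I)^{-1}\beta\|. \tag{6}$$
For i.i.d. domains, (5) and (6) immediately yield $\mathbb E\,\mathcal E(\hat\theta^{\rm tgt})\le Ck/D$.

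**Polynomials.** By orthogonality, $\int_0^1q_nf=f(0)$ for polynomials $f$ of degree below $n$. In particular,
$$\int_0^1q_n^2=q_n(0)=n^2. \tag{7}$$
The absolute values of the coefficients of $P_j(1-2x)$ sum to $\sum_l\binom jl\binom{j+l}l\le6^j$. Since $q_n/n^2$ is a convex combination of these polynomials, its corresponding sum is at most $6^{n-1}$.

### A.2 Random populations

Both lower bounds fix $\beta=e_1$ and use one construction. Its inputs are:

- a finitely supported signed measure $\nu$ on $(0,\infty)$, with total variation norm $\|\nu\|$;
- a function $h:\mathbb R^k\to[-1,1]$ with $\mathbb E_\Phi h=0$;
- numbers $\delta>0$, $\lambda_0\in(0,1]$ and $K'\in[2K,4K]$.

We require
$$\epsilon:=e^{\lambda_0}-1+\delta\int e^\lambda\,d|\nu|\le\frac14 .$$
Let $\Delta_\lambda$ denote a unit point mass, and define the probability measures
$$\rho_0=(1-\delta\|\nu\|)\Delta_{\lambda_0}+\delta|\nu|,\qquad\rho(d\lambda,d\mu)=\big(\rho_0(d\lambda)+\delta h(\mu)\nu(d\lambda)\big)\Phi(d\mu).$$
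The domains are the points $(\lambda_d,\mu_d)$ of a Poisson process with intensity $K'\lambda^{-1}\rho$. Their masses are $p_d=\lambda_d/Z$, where $Z=\sum_d\lambda_d$.

Give each domain an independent exponential arrival time of rate $\lambda_d$. Conditional on the population, the arrival order is a successive sample. By the marking and mapping theorems (Kingman, 1993), the pairs (time, attribute) form a Poisson process with intensity
$$K'\big(g(t)+\delta h(\mu)G(t)\big)\,dt\,\Phi(d\mu),\qquad g(t)=\int e^{-\lambda t}d\rho_0,\quad G(t)=\int e^{-\lambda t}d\nu. \tag{8}$$
We have $g\le1$ and
$$g(t)-\delta|G(t)|\ge\tfrac34e^{-\lambda_0t}. \tag{9}$$
The right side exceeds $1/2$ when $\lambda_0t\le1/3$. Finally, put
$$\bar T=\mathbb E_\rho\,\mu\mu^\top=I+\delta G(0)\,\mathbb E_\Phi[h\mu\mu^\top],\qquad\bar\theta=\theta(\bar T).$$

**Lemma 1.** *If $k^4\le K$, there is an event $\mathcal G$ of probability at least $1-C\epsilon$ on which (A) and (B) hold, and*
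$$\mathbb E\big[\|\theta^*-\bar\theta\|^2\,1_{\mathcal G}\big]\le Ck\epsilon/K.$$
*If $\nu$ is supported in $(0,1]$, the population is capped on $\mathcal G$.*

*Proof.* We have $\rho\le2\rho_0\otimes\Phi$ and $\int\lambda\,d\rho_0\le\int(e^\lambda-1)d\rho_0\le\epsilon$. So for a vector-valued function $a$, the sum $\sum_d\lambda_da(\mu_d)$ has mean $K'\mathbb E_\rho a$ and total variance
$$K'\int\lambda\|a\|^2d\rho\le2K'\epsilon\,\mathbb E_\Phi\|a\|^2 .$$
Taking $a=1$ shows that $\Pr(Z<K)\le C\epsilon$. Applying the bound to $a-\mathbb E_\rho a$ gives
$$\mathbb E\Big[\Big\|\sum_dp_da(\mu_d)-\mathbb E_\rho a\Big\|^2\,1_{Z\ge K}\Big]\le\frac{C\epsilon}K\,\mathbb E_\Phi\|a\|^2. \tag{10}$$

On $\{Z\ge K\}$ we have $Kp_d\le\lambda_d$, which proves the claim about caps. It also gives
$$\sum_dp_de^{Kp_d}\le1+\frac1K\sum_d\lambda_d(e^{\lambda_d}-1).$$
The last term has mean at most $4\epsilon$, so (A) fails with probability at most $C\epsilon$.

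For unit $v$, we have $\mathbb E_\rho(v^\top\mu)^4\le3(1+\delta\|\nu\|)\le15/4$. Apply (10) to $a=\mu^{\otimes4}$, for which $\mathbb E_\Phi\|a\|^2\le105k^4$. The fourth-moment tensor is then within $1/4$ of $\mathbb E_\rho a$ in Frobenius norm, except with probability $C\epsilon$. This gives (B).

Let $\mathcal G$ be the event that $Z\ge K$, (A) and (B) all hold. The bound on $\theta^*$ follows from (6) and (10) with $a=\mu\mu^\top(\bar T+\sigma^2I)^{-1}\beta$. ∎

### A.3 Proof for Theorem 1

It suffices to prove the upper bound over $\mathcal P_K$ and the lower bound over $\mathcal P_K^{\rm cap}$.

**Upper bound.** Both $\hat\theta^{\rm tgt}$ and $\theta^*$ have norm at most one, so we may assume $D\le K/4$. Let $F=F_v$ with $v=(T+\sigma^2I)^{-1}\beta$, and let $M_j=\mathbb E[F(d_{j+1})\mid d_1,\dots,d_j]$. By (6),
$$\|\hat\theta^{\rm tgt}-\theta^*\|\le\Big\|\frac1D\sum_i\big(F(d_i)-M_{i-1}\big)\Big\|+\frac1D\sum_i\|M_{i-1}\|.$$
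The first sum has orthogonal increments. By (4) and (5), that term has second moment at most $Ck/D$.

Since $F$ has mean zero and at least half of the mass remains, $\|M_j\|\le2\|Y_j\|$, where $Y_j=\sum_{i\le j}p_{d_i}F(d_i)$. In any unit direction $u$, the conditional mean of an increment of $Y$ is at most
$$2\sum_dp_d^2\,|u^\top F(d)|\le C/K,$$
by (3), (5) and Cauchy–Schwarz. The increment has second moment at most $Ck\ell^2$. Splitting $Y_j$ into its predictable and martingale parts gives
$$\mathbb E\|Y_j\|^2\le C(D/K)^2+CkD\ell^2 .$$
Finally, $\sqrt{kD}\le K^{5/8}$, so
$$kD\ell^2\le C\frac{\sqrt{kD}}K\le C\Big(\frac kD+\frac{D^2}{K^2}\Big).$$

**Lower bound.** The term $k/D$ follows from (2), which is proved independently in A.4. Put $t_0=D/(2K)$ and $\zeta=\min(1,t_0)$. It remains to prove a lower bound $c\zeta^2$. We may assume $\zeta^2\ge C_1k/K$ for a large constant $C_1$ chosen below. Otherwise $\zeta<1$ for large $m$, so $D<2K$ and $\zeta^2\le2C_1k/D$.

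*Construction.* Let $\delta$ be a small constant and let $\lambda_1=\min(1,1/t_0)$. Set
$$\nu=\Delta_{\lambda_1}-\alpha\Delta_{\lambda_0},\qquad\alpha=\frac{\int_0^{t_0}e^{-\lambda_1t}dt}{\int_0^{t_0}e^{-\lambda_0t}dt},$$
so that $\int_0^{t_0}G=0$. As $\lambda_0\to0$,
$$G(0)=1-\alpha\ \to\ 1-\frac{1-e^{-\zeta}}\zeta\ \ge\ \frac\zeta3 .$$
Choose $\lambda_0<\min(\lambda_1,\delta,1/(3t_0))$ small enough that $G(0)\ge\zeta/4$. Then $0<\alpha<1$ and $\epsilon\le8\delta$. Take $K'=D/\int_0^{t_0}g$, which lies in $[2K,4K]$ by (9).

Let $h_0(\mu)=1$ when $|e_1^\top\mu|$ exceeds its median under $\Phi$, and $h_0(\mu)=-1$ otherwise. Use $h=\pm h_0$ with a uniformly random sign. Since $\mathbb E_\Phi[h_0\mu\mu^\top]$ is a universal positive multiple of $e_1e_1^\top$,
$$\|\bar\theta_+-\bar\theta_-\|\ge c_1\delta\zeta$$
for a constant $c_1>0$.

*The tilts nearly cancel.* The law of the arrival times $t_1<t_2<\cdots$ does not depend on the sign. Given these times, the attributes are independent with densities $1\pm b_ih_0$ relative to $\Phi$, where $b_i=\delta G(t_i)/g(t_i)$. Since $|G(t)|\le e^{-\lambda_0t}$, (9) gives $|b_i|\le2\delta$.

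The total number of domains is Poisson with mean at least $3K'/(4\lambda_0)\ge2D$. It is therefore at least $D$ with probability $1-o(1)$. The number $N_0$ of arrivals by time $t_0$ is Poisson with mean $D$. The sum $\sum_{i\le N_0}b_i$ has mean $K'\delta\int_0^{t_0}G=0$ and variance at most $4\delta^2D$. Replacing $N_0$ by $D$ changes it by at most $2\delta|N_0-D|$. By Markov's inequality, with probability at least $1-4\sqrt\delta-o(1)$ there are at least $D$ domains and
$$\Big|\sum_{i\le D}b_i\Big|\le\sqrt{\delta D},\qquad\sum_{i\le D}b_i^2\le\delta D. \tag{11}$$

*Shuffling hides the sign.* Condition on times satisfying (11), and shuffle the first $D$ attributes uniformly. This does not affect a symmetric learner. Let $S_l$ be the $l$th elementary symmetric polynomial in $b_1,\dots,b_D$. Relative to $\Phi^{\otimes D}$, the shuffled list $(\mu_1,\dots,\mu_D)$ has density
$$\sum_{A\subseteq[D]}(\pm1)^{|A|}\,S_{|A|}\binom D{|A|}^{-1}\prod_{i\in A}h_0(\mu_i).$$
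The products are orthonormal, so the $\chi^2$ divergence from $\Phi^{\otimes D}$ is $\sum_{l\ge1}S_l^2/\binom Dl$.

For complex $z$, we have $|1+zb_i|^2\le\exp(2b_i\operatorname{Re}z+b_i^2|z|^2)$. By (11), $|\prod_i(1+zb_i)|\le e^{3l/2}$ on the circle $|z|^2=l/(\delta D)$. Cauchy's estimate gives $S_l^2\le(e^3\delta D/l)^l$. Since $\binom Dl\ge(D/l)^l$, the divergence is at most $\sum_{l\ge1}(e^3\delta)^l$. The two conditional laws are thus within $C\sqrt\delta$ in total variation.

*Conclusion.* Guess the sign by choosing the $\bar\theta_\pm$ nearer to $\hat\theta$. Given (11), this guess is wrong with probability at least $1/2-C\sqrt\delta$. Fix $\delta$ small enough. Then, with probability at least $1/3$, there are at least $D$ domains, $\mathcal G$ holds, and $\|\hat\theta-\bar\theta\|\ge c_1\delta\zeta/2$.

For large $C_1$, Lemma 1 bounds by $1/6$ the probability that $\mathcal G$ holds and $\|\theta^*-\bar\theta\|>c_1\delta\zeta/4$. So with probability at least $1/6$, the instance lies in $\mathcal P_K^{\rm cap}$ and $\mathcal E(\hat\theta)\ge c\zeta^2$. Conditioning on the population yields a fixed instance with the claimed expected risk. ∎

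### A.4 Proof for Theorem 2

**Construction.** To prove (1), let $a=eK/m$. To prove (2), let $a=e+\frac KD\log m$. In both cases set
$$n=1+\Big\lfloor\frac{\log m}{24\log a}\Big\rfloor\asymp1+\frac{\log m}{\log a},$$
so that $n\le\log m$. Let $b=1$ for (1) and $b=1/n$ for (2). Define
$$t_0=\frac{2D}K,\qquad\omega=1-e^{-bt_0},\qquad H=\min\Big(D,\frac Kb\Big),\qquad\delta^2=\frac{(k-1)n^2}{64H}.$$
In both cases $\omega\ge\frac12\min(1,bD/K)\ge1/(2a)$ and $m\le H\le Kn$. Each of (1) and (2) follows from a lower bound $c\delta^2$.

Let $Q=q_n/n^2$, and define $\nu$ through its Laplace transform
$$G(t)=e^{-bt}\,Q\Big(\frac{1-e^{-bt}}\omega\Big).$$
Then $\nu$ is supported on $\{b,2b,\dots,nb\}$, which lies in $(0,1]$ in case (2). Also $G(0)=1$. Substituting $x=(1-e^{-bt})/\omega$ and using (7),
$$\int_0^{t_0}G^2\,dt\le\frac\omega{bn^2}\le\frac{2H}{Kn^2}. \tag{12}$$

The coefficient bound in A.1 gives $\|\nu\|\le(12/\omega)^{n-1}$. Since $a\ge e$, we have $24ea\le a^6$. Also $\delta\le m^{-3/8}\log m$. Therefore
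$$\delta\int e^\lambda d|\nu|\le e\delta\,(24ea)^{n-1}\le e\delta\,m^{1/4}=o(1).$$
Take $K'=2K$ and $\lambda_0=\min(1/m,1/(3t_0))$. Then $\epsilon=o(1)$.

For a uniformly random $s=(s_2,\dots,s_k)\in\{\pm1\}^{k-1}$, put
$$u_s=\frac{(0,s)}{\sqrt{k-1}},\qquad h_s(\mu)=\sin(e_1^\top\mu)\sin(u_s^\top\mu).$$
A standard normal variable $\xi$ has $\mathbb E[\xi\sin\xi]=e^{-1/2}$. Hence $\bar T=I+\frac\delta e(e_1u_s^\top+u_se_1^\top)$. Inverting a $2\times2$ matrix gives, for $j\ge2$,
$$\bar\theta_j=\frac{\sigma^2\delta/e}{(1+\sigma^2)^2-(\delta/e)^2}\cdot\frac{s_j}{\sqrt{k-1}}. \tag{13}$$

**Neighboring hypotheses are close.** Reveal the whole process (8) on $[0,t_0]$. By (9), its intensity $f_s$ relative to $dt\,\Phi(d\mu)$ is at least $K$. It thus contains at least $D$ arrivals with probability $1-o(1)$. Let $\tilde\theta$ be the learner's output on the first $D$ arrivals if they occur by time $t_0$, and let $\tilde\theta=0$ otherwise.

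If $s$ and $s'$ differ in one coordinate, then $\mathbb E_\Phi(h_s-h_{s'})^2\le\|u_s-u_{s'}\|^2=4/(k-1)$. By (12), the Kullback–Leibler divergence between the two revealed processes is
$$\int\Big(f_s\log\frac{f_s}{f_{s'}}-f_s+f_{s'}\Big)\le\int\frac{(f_s-f_{s'})^2}{f_{s'}}\le4K\delta^2\cdot\frac{2H}{Kn^2}\cdot\frac4{k-1}=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Thus $\Pr(s_j\tilde\theta_j\le0)\ge1/4$ for each $j\ge2$. It follows that, with probability at least $1/8$, this happens for at least an eighth of these coordinates. By (13), in that case $\|\tilde\theta-\bar\theta\|\ge c_2\delta$ for a constant $c_2>0$.

**Conclusion.** Since $H\le Kn$, we have $\delta^2\ge k/(128K)$. By Lemma 1 and Markov's inequality, $\mathcal G$ holds and $\|\theta^*-\bar\theta\|\le c_2\delta/2$ with probability $1-O(\epsilon)=1-o(1)$.

So with probability at least $1/8-o(1)$, the instance lies in the required class, $\tilde\theta$ is the learner's output, and its excess risk is at least $c\delta^2$. Conditioning on the population completes the proof. ∎

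### A.5 Proof for Theorem 3

We first show that the weights estimate the mean of any square-integrable statistic of a domain. This step does not use the linear model.

**Proposition 1.** *Assume (A) and $m\ge96$. Let $F$ take values in a Euclidean space, with $\sum_dp_dF(d)=0$ and $\sum_dp_d\|F(d)\|^2\le1$. Then $\sum_iw_i=1$ and, for a universal constant $C$,*
$$\mathbb E\Big\|\sum_{i\le N}w_iF(d_i)\Big\|^2\le\frac{Cr^2}m .$$

*Proof.* The polynomial $J_n$ has degree $n$ and $J_n(0)=1$. On $(0,1]$ it satisfies $|J_n(x)|\le\min\{1,1/((2n+1)\sqrt x)\}$. Hence $\kappa=J_nq_{2n}$ satisfies $\int_0^1\kappa f=f(0)$ for polynomials $f$ of degree below $n$. By (7) and Cauchy–Schwarz,
$$\int_0^1\kappa^2\le4n^2,\qquad\int_0^1|\kappa|\le2n,\qquad\int_0^1|\kappa(x)|\sqrt x\,dx\le1. \tag{14}$$
In particular, $\sum_iw_i=1$ and $\sum_iw_i^2\le4n^2/N$.

Let $M_j=\mathbb E[F(d_{j+1})\mid d_1,\dots,d_j]$. By (4), the martingale sum $\sum_iw_i(F(d_i)-M_{i-1})$ has second moment at most $8n^2/N\le Cr^2/m$. It remains to bound
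$$\sum_iw_iM_{i-1}=\int_0^1\kappa(x)\,M_{\lfloor Nx\rfloor}\,dx.$$

*Step 1: an analytic curve.* Define
$$g_F(z)=\sum_dp_dF(d)e^{-p_dz},\qquad g_1(z)=\sum_dp_de^{-p_dz},\qquad\Lambda(z)=\sum_d(1-e^{-p_dz}).$$
These functions are analytic for $|z|<K/2$, and $\Lambda'=g_1$. For $|z|\le K/4$, condition (A), Jensen's inequality and Cauchy–Schwarz give
$$\|g_F(z)\|\le e^{1/4},\qquad|g_1(z)-1|\le e^{1/4}-1<\tfrac13,\qquad|\Lambda(z)-z|\le\tfrac13|z|.$$
By Rouché's theorem, for each $|s|<K/6$ the equation $\Lambda(z)=s$ has exactly one solution $z(s)$ in $|z|<K/4$. It is analytic in $s$ because $g_1\ne0$. So
$$f(s)=\frac{g_F(z(s))}{g_1(z(s))}$$
is analytic on $|s|<K/6$, with $\|f\|\le2$ and $f(0)=0$.

By Cauchy's estimates, $f$ is $(24/K)$-Lipschitz on $[0,K/12]$. On $[0,N]$, it differs from its Taylor polynomial of degree $n-1$ by at most
$$2\sum_{l\ge n}\Big(\frac{6N}K\Big)^l\le3\Big(\frac m{eK}\Big)^n\le\frac3{eK}.$$
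The Taylor polynomial integrates to zero against $\kappa(x)\,dx$ when evaluated at $Nx$. Thus
$$\Big\|\int_0^1\kappa(x)f(Nx)\,dx\Big\|\le\frac{3n}K. \tag{15}$$

*Step 2: the sample follows the curve.* We claim that
$$\mathbb E\|M_j-f(j)\|^2\le Cj\ell^2\qquad(0\le j<N). \tag{16}$$
Both sides vanish at $j=0$, so let $j\ge1$. Generate the sample from independent exponential clocks $X_d$ of rates $p_d$. By memorylessness, the $j$th arrival time is $t_j=\sum_{i\le j}\xi_i/R_i$. Here $R_i\ge1/2$ is the mass remaining before draw $i$, and the $\xi_i$ are i.i.d. standard exponentials, independent of the arrival order. The event $B=\{\sum_{i\le j}\xi_i\le2j\}$ has probability at least $1/2$ and is independent of $M_j$. On $B$, we have $t_j\le4j\le K/12$.

For scalar or vector coefficients $a_d$, let
$$U(a)=\sup_{t\le4j}\Big\|\sum_da_d\big(1_{X_d\le t}-\Pr(X_d\le t)\big)\Big\|.$$
Symmetrize with random signs. Conditional on the clocks, the resulting sum is a martingale in arrival order, so Doob's $L^2$ inequality applies. This gives
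$$\mathbb E\,U(a)^2\le16\sum_d\|a_d\|^2\Pr(X_d\le4j)\le64j\sum_dp_d\|a_d\|^2 .$$
Hence $\mathbb E\,U(1)^2\le64j$, while $\mathbb E\,U(p)^2$ and $\mathbb E\,U(pF)^2$ are at most $64j\ell^2$.

On $B$, compare the two ratios
$$M_j=\frac{\sum_dp_dF(d)1_{X_d>t_j}}{\sum_dp_d1_{X_d>t_j}},\qquad f(\Lambda(t_j))=\frac{g_F(t_j)}{g_1(t_j)}.$$
Their numerators differ by at most $U(pF)$ and their denominators by at most $U(p)$. The first denominator is at least $1/2$. Moreover, $\Lambda(t_j)\in[0,K/12]$ and $|\Lambda(t_j)-j|\le U(1)$. Therefore, on $B$,
$$\|M_j-f(j)\|\le2U(pF)+4U(p)+\frac{24}KU(1).$$
By independence, $\mathbb E\|M_j-f(j)\|^2\le2\,\mathbb E[\|M_j-f(j)\|^21_B]$. Since $\ell\ge1/K$, this proves (16).

*Step 3: combining the bounds.* Minkowski's inequality, (14)–(16) and the Lipschitz bound on $f$ give
$$\Big(\mathbb E\Big\|\sum_iw_iM_{i-1}\Big\|^2\Big)^{1/2}\le\frac{3n}K+\int_0^1|\kappa(x)|\Big(\frac{24}K+C\ell\sqrt{Nx}\Big)dx\le\frac{51n}K+C\ell\sqrt m .$$
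We have $n/K\le2r/\sqrt m$ and
$$\ell\sqrt m=\frac r{\sqrt m}\cdot\frac mK\log\frac{eK}m\le\frac r{\sqrt m}.$$
This proves the proposition. ∎

**From means to predictors.** Proposition 1 and (5) give, for every deterministic $v$,
$$\mathbb E\|(\hat T-T)v\|^2\le\frac{Ckr^2}m\|v\|^2. \tag{17}$$
This extends to complex $v$ by separating real and imaginary parts.

Let $\varphi(z)=z\psi(z)$. Since $\bar y_d=\beta^\top\mu_d$, we have $\hat\theta^{\rm ord}=\varphi(\hat T)\beta$. Since $0\preceq T\preceq2I$, we have $\theta^*=\varphi(T)\beta$. Write $\varphi(z)=\int\hat\varphi(s)e^{isz}ds$. Smoothness and compact support give $\int|s\hat\varphi(s)|\,ds<\infty$. Now use
$$e^{is\hat T}-e^{isT}=i\int_0^se^{i(s-t)\hat T}(\hat T-T)e^{itT}\,dt .$$
The left factor in the integrand is unitary, and $e^{itT}\beta$ is deterministic with norm at most one. By (17) and Minkowski's inequality,
$$\mathbb E\|\hat\theta^{\rm ord}-\theta^*\|^2\le\Big(\int|s\hat\varphi(s)|\,ds\Big)^2\frac{Ckr^2}m .$$
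The integral depends only on $\sigma$, through the fixed choice of $\psi$. Since $\mathcal E(\theta)\le(2+\sigma^2)\|\theta-\theta^*\|^2$, the theorem follows. ∎
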